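# The Cost of Bounded Rationality in Regularized Bilevel Pricing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a retailer who prices a menu of contracts for customers whose choices are smoothed by a regularization term. Jacquet, van Ackooij, Alasseur and Gaubert observed on an electricity case study that, at intermediate levels of rationality $\beta$, the optimal profit falls below the deterministic optimum. We determine how far it can fall, for tariffs which can reproduce the costs and include a fixed part. Under quadratic regularization, the retailer always keeps half of the deterministic optimum, whatever the numbers of contracts, segments and attributes. It suffices to halve all margins and add $1/\beta$ to the fixed part, and the constant is optimal. The logit model behaves differently: the worst ratio of the two optima is $\ln\ln W+O(1)$ for $W$ single-attribute contracts, and is infinite for a single two-part tariff. More generally, we show that a separable regularizer has a bounded ratio if and only if its response is sparse. For the Tsallis regularizers of order $\alpha<1$, the ratio is of order $(\ln W)^{1/(2-\alpha)}$.

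**Keywords:** Pricing, Bilevel problem, Bounded rationality, Logit, Sparsity.

## 1 Introduction

### 1.1 Context

In the *unit-demand envy-free* pricing problem (Guruswami et al., 2005), a company sets prices and each customer selects an option of maximal utility. Optimal prices create ties, which makes the profit unstable. A usual remedy is to regularize the customers' problem. An entropic term gives the *logit* model, whose convergence to the deterministic model was studied by Gilbert et al. (2015). For recent work on its resolution, see Pham and Mai (2026) and Zhu et al. (2026). Jacquet et al. (2021) proposed a *quadratic* term instead. The response is then sparse, meaning that unattractive contracts get probability zero, and it is described by a polyhedral complex.

Let $v(\beta)$ be the optimal profit at rationality $\beta$, so that $v(\infty)$ is the deterministic optimum. In the case study of Jacquet et al. (2021, Section 5.2), $v$ is not monotone. It blows up as $\beta\to0$, but lies below $v(\infty)$ for intermediate values, an effect that the authors attribute to moral hazard. Profits that are U-shaped in the dispersion of demand are also familiar for a single product (Johnson & Myatt, 2006). We ask how deep this dip can be, and whether its depth depends on the regularizer.

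### 1.2 Contribution

We study the supremum of $v(\infty)/v(\beta)$ over all instances and all $\beta$.

First, we show that it equals $2$ in the quadratic model. This follows from the inequality
$$v(\beta)\ \ge\ \tfrac12\left(1+\beta/\beta'\right)v(\beta'),\qquad 0<\beta<\beta'\le\infty ,$$
which is sharp for every pair $(\beta,\beta')$ and comes with an explicit tariff (Theorem 3.2). We also find the worst-case speed of convergence to the deterministic model, with its exact leading constant (Proposition 3.3 and Theorem 3.4). Under our assumptions, this supplies the threshold left open in Appendix B of Jacquet et al. (2021).

Second, we prove that the ratio is bounded exactly for the sparse regularizers (Theorem 5.3). We also determine its growth along the Tsallis family $(y^\alpha-y)/(\alpha-1)$, which contains both models:

| Regularizer | Worst ratio, $W$ single-attribute contracts | Statement |
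|---|---|---|
| $\alpha=2$ (quadratic) | $2$ | Theorem 3.2 |
| $\alpha>1$ | bounded | Proposition 5.1 |
| $\alpha=1$ (logit) | $\ln\ln W+O(1)$ | Theorem 4.1 |
| $0<\alpha<1$ | $\Theta\big((\ln W)^{1/(2-\alpha)}\big)$ | Theorem 5.4 |

The first two rows remain valid with several attributes. For the logit model, one contract with two attributes already makes the ratio infinite (Theorem 4.2).

We borrow two classical ideas. The first is to scale down all margins, so that nearly optimal choices become nearly as profitable as optimal ones. It is attributed to Nisan, see Balcan et al. (2005), Chawla et al. (2007) and Madarász and Prat (2017). The second is to charge one uniform price, whose limits are shown by equal-revenue populations (Guruswami et al., 2005).

The closest quantitative results concern $\varepsilon$-optimal agents. Balseiro et al. (2021) find the order of the gain of a single-item seller who selects the response. Lin and Chen (2024) show that a principal can lose order $\sqrt\varepsilon$ when an adversary selects it. These estimates are additive and address small noise, whereas the dip occurs when noise and margins are comparable. In Bayesian persuasion with a logit receiver, Feng et al. (2024, 2026) obtain a factor $2$ of a different nature: they compare a fixed policy with the optimum at the same $\beta$. To our knowledge, the worst ratio between the two optimal values has not been studied in menu pricing.

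Section 2 sets up the models. Section 3 treats the quadratic case, Section 4 the logit case, and Section 5 general regularizers. Two longer proofs are given in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. Vectors of $\mathbb R^{W+1}$ are indexed by $0,\dots,W$. The simplex $\Delta_{W+1}$ has vertices $e_0,\dots,e_W$, and $\mathbf 1$ is the all-ones vector.

### 2.2 Deterministic model

We use the model of Jacquet et al. (2021). There are $S$ segments, with weights $\rho_s$ summing to one, and $W$ contracts with $H$ attributes. Under a tariff $x\in\mathbb R^{W\times H}$, segment $s$ pays $\theta_{sw}(x)=\langle E_{sw},x_w\rangle$ for contract $w$. Its reservation bill is $R_{sw}$, and serving it costs $C_{sw}$.

**Assumption 2.1.**

(i) *Billable costs*: some tariff $c$ satisfies $\theta_{sw}(c)=C_{sw}$ for all $s,w$.

(ii) *Fixed part*: some tariff $f$ satisfies $\theta_{sw}(f)=1$ for all $s,w$.

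(iii) *Free prices*: every tariff is admissible.

For electricity, (i) holds when costs consist of a charge per customer and a charge per kWh in each period, and $f$ is one unit of subscription fee. Price constraints are discussed in Section 3.1.

From now on, tariffs are measured from $c$. The *margin* $m_{sw}(x)=\theta_{sw}(x)$ is then linear in $x$, and the utility is $u_{sw}=r_{sw}-m_{sw}(x)$, where $r_{sw}=R_{sw}-C_{sw}$ is the *net value*. For the no-purchase option, $r_{s0}=m_{s0}=0$. An instance is *single-attribute* if $m_{sw}(x)=x_w$.

A deterministic segment picks an option $w^*$ of maximal utility, ties being resolved in favor of the company. We denote the resulting margin by $\pi_s(x;\infty)$. When a tariff $p$ is fixed, we abbreviate $P_s=\pi_s(p;\infty)$.

### 2.3 Regularized models

**Assumption 2.2.** The regularizer $h$ is continuous and strictly convex on $[0,1]$, and of class $C^1$ on $(0,1]$. All segments share the same $\beta>0$.

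The response to a utility vector $u$ is the perturbed-utility choice (Fudenberg et al., 2015)
$$y=\operatorname*{arg\,max}_{y'\in\Delta_{W+1}}\Big\{\langle u,y'\rangle-\frac1\beta\sum_{w=0}^W h(y'_w)\Big\}.$$
The quadratic model is $h(y)=y(y-1)$, and the logit model is $h(y)=y\ln y$. We set $\pi_s(x;\beta)=\langle m_s(x),y\rangle$ and, for $\beta\le\infty$,
$$v(\beta)=\sup_x\sum_s\rho_s\pi_s(x;\beta).$$

**Definition 2.1.** The *cost of bounded rationality* $\Lambda_h$ is the supremum of $v(\infty)/v(\beta)$ over all $\beta$ and all instances with $v(\infty)>0$. We write $\Lambda_h(W)$ for the same supremum over single-attribute instances with $W$ contracts.

The ratio does not depend on the normalization of the weights. Rescaling the currency also allows us to give $\beta$ any convenient value.

The function $\varphi(y)=h'(1)-h'(y)$ decreases from $d=\varphi(0^+)\in(0,\infty]$ to $0$. Let $\psi$ be its inverse, extended by $0$ on $[d,\infty)$. Since $\varphi$ is monotone and integrable, $y\varphi(y)\to0$ as $y\to0$. Hence
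$$z\psi(z)\to0\quad\text{as }z\to\infty.\tag{1}$$

**Lemma 2.2 (Lower response).** *We have $y_w=\psi(\beta(\mu-u_w))$, where the multiplier $\mu\ge\max_w u_w\ge0$ is uniquely determined by $\sum_wy_w=1$. Raising a utility or adding an option does not decrease $\mu$.*

*Proof.* On $[\max_w u_w,\infty)$, the sum $\sum_w\psi(\beta(\mu-u_w))$ is continuous in $\mu$. It starts from a value at least $1$, decreases strictly while positive, and tends to $0$. This defines $\mu$, and the resulting $y$ satisfies the KKT conditions. The last claim holds because the sum is nondecreasing in $u$. ∎

Zero probabilities thus occur exactly when $d<\infty$, a criterion given by Blondel et al. (2020). We then call $h$ *sparse*.

**Lemma 2.3 (Reductions).** *In single-attribute instances, nonnegative prices suffice for every $\beta\le\infty$. Moreover, $\Lambda_h(W)$ is unchanged if segments may ignore some contracts ($r_{sw}=-\infty$). In particular, it is nondecreasing in $W$.*

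*Proof.* As is standard for logit pricing (see Zhu et al., 2026), raise all negative prices to zero. This removes the losses and does not lower the probability of any other contract.

Next, replace $-\infty$ by $-M<0$. At nonnegative prices, the deterministic profit is unchanged. By Lemma 2.2, the regularized profit increases by at most $W\sup_{z\ge0}z\psi(\beta(M+z))$, which tends to $0$ as $M\to\infty$ by (1). ∎

For $\beta=1$, let $\omega(r)$ be the optimal profit with one segment and one contract of net value $r$. It is nondecreasing in $r$, and $\omega(0)>0$. Let $D$ be the difference between the maximum and the minimum of $\sum_wh(y_w)$ on $\Delta_{W+1}$.

**Lemma 2.4 (Two elementary tariffs).** *Let $\beta=1$ and fix a tariff $p$.*

*(i) For $r\ge0$, the segments with $P_s>r$ have total weight at most $v(1)/\omega(r)$.*

*(ii) If the instance is single-attribute and $p\ge0$, then $\pi_s(p/2;1)\ge(P_s/2-D)_+$.*

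*Proof.* (i) Such a segment has $r_{sw^*}>r$. Under the tariff $\tau f$ with $\tau\ge0$, Lemma 2.2 shows that it buys at least as often as if it faced one contract of net value $r$. No segment causes a loss, so it remains to optimize $\tau$.

(ii) The response $y$ to $p/2$ satisfies $\langle r_s-p/2,y\rangle\ge r_{sw^*}-P_s/2-D$. The optimality of $w^*$ gives $\langle r_s-p,y\rangle\le r_{sw^*}-P_s$. Subtract the two inequalities. ∎

## 3 Quadratic regularization

In this section, $h(y)=y(y-1)$, $t=2/\beta$ and $t'=2/\beta'$. Lemma 2.2 reads $y_w=(u_w-\nu)_+/t$, with the threshold $\nu=\mu-t$. The response satisfies
$$\langle u-ty,\ y-z\rangle\ge0\qquad\text{for all }z\in\Delta_{W+1},\tag{2}$$
and this remains true in the deterministic case $t=0$.

### 3.1 The half-profit guarantee

**Lemma 3.1 (Transfer inequality).** *Let $\beta,\beta'\in(0,\infty]$, $a\in(0,1)$, $\lambda=1-a$ and $x=\lambda p+bf$. Let $y$ be the response of segment $s$ to $x$ at level $\beta$, and $z$ its response to $p$ at level $\beta'$. Then*
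$$\pi_s(x;\beta)-\lambda\pi_s(p;\beta')\ \ge\ b(1-z_0)+\frac ba(z_0-y_0)+\frac\lambda a\langle ty-t'z,\ y-z\rangle .\tag{3}$$

*Proof.* Write $m'=m_s(p)$ and $m=m_s(x)=\lambda m'+b(\mathbf 1-e_0)$. Adding the inequalities (2) for $y$ and for $z$ eliminates the net values:
$$\langle m'-m,\ y-z\rangle\ge\langle ty-t'z,\ y-z\rangle .$$
Since $\lambda(m'-m)=am-b(\mathbf 1-e_0)$, this gives
$$a\langle m,y-z\rangle\ge b(z_0-y_0)+\lambda\langle ty-t'z,y-z\rangle .$$
Finally, $\langle m,z\rangle=\lambda\pi_s(p;\beta')+b(1-z_0)$. ∎

**Theorem 3.2 (Half-profit guarantee).** *Let $0<\beta<\beta'\le\infty$ and $\lambda=\frac12(1+\beta/\beta')$. For every tariff $p$, the tariff*
$$x=\lambda p+(1-\lambda)(t+t')f$$
*satisfies $\pi_s(x;\beta)\ge\lambda\,\pi_s(p;\beta')$ for every segment $s$. Hence $v(\beta)\ge\lambda v(\beta')$, and equality holds in some instance with $v(\beta')>0$. In particular, $\Lambda_h=\Lambda_h(W)=2$ for all $W$.*

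*Proof.* We apply Lemma 3.1 with $b=a(t+t')=2a\lambda t$. Set $\delta=y-\lambda z$. Since $t+t'=2\lambda t$ and $t'=(\lambda^2-a^2)t$, we have
$$\langle ty-t'z,\ y-z\rangle=t\big(\|\delta\|^2-a^2\|z\|^2\big),\qquad z_0-y_0=az_0-\delta_0 .$$
The right-hand side of (3) therefore equals
$$\frac{\lambda t}{a}\Big(2a^2-2a\delta_0+\|\delta\|^2-a^2\|z\|^2\Big)=\frac{\lambda t}{a}\Big(\|\delta-ae_0\|^2+a^2\big(1-\|z\|^2\big)\Big).$$
This is nonnegative, because $\|z\|\le1$ on the simplex.

For the equality, take one segment and one contract of net value $r=t+2t'$. At level $\beta'$, the price $t+t'$ is accepted with probability one, so $v(\beta')\ge t+t'$. At level $\beta$, a price $x$ is accepted with probability at most $(t+r-x)_+/(2t)$. Hence $v(\beta)\le(t+r)^2/(8t)=\lambda(t+t')$. The last claim follows by taking $\beta'=\infty$ and using Lemma 2.3. ∎

For $\beta'=\infty$, the tariff is $x=p/2+f/\beta$. It is computed from the deterministic prices and the costs alone, and the guarantee holds segment by segment.

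*Remark.* The tariff $x$ is a convex combination of $p$ and $(t+t')f$. The inequality is therefore valid on any convex set of admissible tariffs containing $(t+t')f$.

*Remark.* Assumption 2.1(i) cannot be removed. Take $t=1$, one contract with a single price $x$, and two equally weighted segments with $(R,C)=(1,0)$ and $(1-\varepsilon,4)$. Then $v(\infty)=1/2$. A positive regularized profit requires $0<x<2$. The purchase probabilities $y^1,y^2$ differ by at most $\varepsilon/2$, so the profit is at most $\frac12(2y^1-2y^2)\le\varepsilon/2$.

### 3.2 Speed of convergence to the deterministic model

With $b=0$, Lemma 3.1 reduces to Nisan's scaling argument and gives the following estimate.

**Proposition 3.3.** *Every instance satisfies $\big|\sqrt{v(\beta)}-\sqrt{v(\infty)}\big|\le1/\sqrt{2\beta}$.*

*Proof.* Let $\varepsilon=t/4=1/(2\beta)$. Apply Lemma 3.1 with $b=0$ to the levels $\beta$ and $\infty$, in either order. If $y$ denotes the regularized response and $e_w$ the deterministic one, the scalar product in (3) is
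$$t\langle y,y-e_w\rangle\ge t(y_w^2-y_w)\ge-\varepsilon .$$
So the two optimal values $v_1,v_2$, taken in either order, satisfy $v_1\ge(1-a)(v_2-\varepsilon/a)$. If $v_2>\varepsilon$, the choice $a=\sqrt{\varepsilon/v_2}$ gives $\sqrt{v_1}\ge\sqrt{v_2}-\sqrt\varepsilon$. Otherwise, this inequality is trivial. ∎

Thus $|v(\beta)-v(\infty)|\le\sqrt{t\,v(\infty)}+t/4$, independently of $S$, $W$ and $H$. With one contract, the loss is at most $t$. We now show that with many contracts, no pricing rule improves on the square-root loss, even in its constant.

**Theorem 3.4 (Sharp rate).** *For all $\beta,V>0$, there is a single-attribute instance with*
$$v(\infty)\ge V\qquad\text{and}\qquad v(\beta)\le V-\sqrt{tV}+\tfrac32t .$$

For $V\ge t/4$, Proposition 3.3 gives $v(\beta)\ge V-\sqrt{tV}+t/4$, so the worst case is determined up to $5t/4$.

*Proof.* Let $t=1$, $\ell>0$ and $q=\ell/(\ell+1)$. Contracts and segments are both indexed by $(k,j)\in[K]\times[n]$, and we call $k$ the *level*. Segment $(k,j)$ has weight $(1-q)q^{k-1}/n$. It has net value $k\ell$ for contract $(k,j)$, net value $i\ell$ for every contract of level $i<k$, and ignores the others. One more segment, of weight $q^K$, ignores all contracts. The prices $x_{kj}=k\ell$ show that
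$$v(\infty)\ge\sum_{k\le K}(1-q)q^{k-1}k\ell\ \xrightarrow[K\to\infty]{}\ \ell^2+\ell .$$

Now fix any prices $x\ge0$, and let $u_{kj}=k\ell-x_{kj}$. Let $\nu_k$ be the threshold of a customer facing the no-purchase option and all contracts of level at most $k$, with these utilities. Then
$$-1=\nu_0\le\nu_1\le\dots\le\nu_K\le K\ell,\qquad\sum_j(u_{kj}-\nu_k)_+\le1 .$$
The threshold of segment $(k,j)$ is at least $\nu_{k-1}$. Its expected utility is thus at least $\nu_{k-1}$, and it picks contract $(k,j)$ with probability at most $\nu_k-\nu_{k-1}+(u_{kj}-\nu_k)_+$. The profit is the expected net value minus the expected utility. Its average over level $k$ is therefore at most
$$(k-1)\ell+\ell\nu_k-(\ell+1)\nu_{k-1}+\ell/n .$$
After multiplication by $(1-q)q^{k-1}$, the two middle terms become $q^k\nu_k-q^{k-1}\nu_{k-1}$, and they telescope. We obtain
$$v(\beta)\le\ell^2+1+q^KK\ell+\ell/n .$$

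If $\ell^2+\ell=V$, then $\ell>\sqrt V-\frac12$, so $\ell^2+1<V-\sqrt V+\frac32$. We take $\ell$ slightly larger, then $K$ and $n$ large, and make the net values finite as in Lemma 2.3. ∎

## 4 Comparison with the logit model

Jacquet et al. (2021, Appendix C) show that a contract discarded by the quadratic response has a small logit probability. These small probabilities can add up, over contracts or over customers, and the half-profit guarantee then fails. In this section, $h(y)=y\ln y$ and $\beta=1$.

Maximizing $\tau/(1+e^{\tau-r})$ over $\tau$ gives the classical equation
$$\omega(r)+\ln\omega(r)=r-1 .\tag{4}$$
In particular, $\omega(0)>0.27$, and $\omega(r)\le r$ for $r\ge1$.

### 4.1 Single-attribute contracts

**Theorem 4.1.** *For $W\ge2$, the logit model satisfies*
$$\ln\ln W-4\ \le\ \Lambda_h(W)\ \le\ \ln\ln(W+1)+8 .$$

*Proof.* *Upper bound.* Here $D=\ln(W+1)$. For $p\ge0$, write $P_s=\min\{P_s,2D\}+(P_s-2D)_+$. The two parts of Lemma 2.4 give
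$$\sum_s\rho_sP_s\le v(1)\Big(\int_0^{2D}\frac{dr}{\omega(r)}+2\Big).$$
By (4), $\ln\omega-1/\omega$ is a primitive of $1/\omega$. The integral is thus at most $\ln(2D)+1/0.27-\ln0.27\le\ln D+6$.

*Lower bound.* Let $\tau(M)=M-1-2\ln M$, which is increasing for $M\ge2$ and positive for $M\ge4$. Take $W$ segments of weight $1/W$. Let $p_s$ be the projection of $\tau(4W/s-1)$ on $[0,\ln W]$, and set
$$r_{ss}=p_s+\ln(1+1/W),\qquad r_{sw}=p_s-\ln W\quad(w\ne s).$$
At prices $p$, the deterministic segment $s$ buys contract $s$. Let $s_0=\lceil4W/\ln W\rceil\le5W/\ln W$. For $s\ge s_0$, we have $p_s\ge4W/s-2-2\ln(4W/s)$. Since $\sum_{s\le W}\ln(W/s)\le W$, it follows that
$$v(\infty)\ge4\ln(W/s_0)-4-2\ln4\ge4(\ln\ln W-4).$$

It remains to prove that $v(1)\le4$. Given $x\ge0$, define
$$\bar x=-\ln\Big(\frac1W\sum_we^{-x_w}\Big)\ge0,\qquad\xi_w=e^{\bar x-x_w},$$
so that the $\xi_w$ have mean one. Segment $s$ buys with probability at most $\sum_{w\ge1}e^{u_{sw}}=e^{p_s-\bar x}(1+\xi_s)$. Conditionally on buying, it pays on average
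$$\bar x-\frac{\frac1W\sum_w\xi_w\ln\xi_w+\xi_s\ln\xi_s}{1+\xi_s}\ \le\ M:=\bar x+1,$$
by Jensen's inequality and $\xi\ln\xi\ge-1$.

If $M\le4$, we are done. Otherwise, the segments with $p_s>\tau(M)$ satisfy $4W/s-1>M$, so their weight is at most $4/(M+1)$. Every other segment buys with probability at most $(1+\xi_s)/M^2$. The profit is then at most
$$M\Big(\frac4{M+1}+\frac2{M^2}\Big)\le4 .\qquad∎$$

### 4.2 Two-part tariffs

**Theorem 4.2.** *In the logit model, $v(\infty)/v(1)$ is unbounded over instances with $W=1$ and $H=2$.*

*Proof.* Let $M=K2^{K+1}$. Segment $k\in[K]$ has net value $2^k$ and weight $2^{-k}$, and a last segment $*$ has net value $-M$ and weight $e^M$. The weights are not normalized. With $E_s=(1,r_s+M)$, the margins $m_s$ range over all affine functions of $r_s$. The choice $m_s=r_s$ gives $v(\infty)\ge K$.

Under the logit response, segment $*$ contributes $m_*/(e^{m_*}+e^{-M})$. This is at most $1$, and at most $m_*/2$ if $m_*\le0$. Each other segment contributes at most $2^{-k}\omega(2^k)\le1$. A tariff with positive profit therefore has $m_*\ge-2K$.

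A segment $i$ with $m_i>2^{i+1}$ contributes at most $2^{-i}m_ie^{-m_i/2}\le2^{-i}$. Let $k$ be the first segment with $m_k\le2^{k+1}$, if there is one. The slope of the margin is at most $(2^{k+1}+2K)/M$. Hence, for all $i\ge k$,
$$m_i\le2^{k+1}+2^k/K+1\le2^{k+2}.$$
These segments have total weight at most $2^{1-k}$, so they contribute at most $8$. Altogether, $v(1)\le10$. ∎

This instance is extreme, but its mechanism is simple. Any tariff that discriminates among the buyers loses money on a large group of uninterested customers, a few of whom subscribe under the logit response.

## 5 Sparsity and general regularizers

We now show that sparsity is the property which separates Sections 3 and 4. Throughout, $\beta=1$.

**Proposition 5.1.** *If $h$ is sparse, then $\Lambda_h\le2+4d/\omega(0)$.*

*Proof.* Fix $p$ and let $x=p/2+df$. For a segment $s$, write $m=m_s(p)$ and $\sigma=r_s-m$. Under $x$, we have $u_w=\sigma_w+m_w/2-d$ for $w\ge1$. Moreover, $u_{w^*}\ge\sigma_{w^*}+P_s/2-d$, even if $w^*=0$.

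By Lemma 2.2, $y_w>0$ requires $u_w>u_{w^*}-d$. Since $\sigma_w\le\sigma_{w^*}$, every contract bought has margin $m_w/2+d>P_s/2$. Hence $\pi_s(x;1)\ge(1-y_0)P_s/2$. If $P_s\ge4d$, then $u_{w^*}\ge d$ and $y_0=0$.

Therefore $\pi_s(x;1)\ge P_s/2$ when $P_s\le0$, and $\pi_s(x;1)\ge P_s/2-2d$ when $P_s>0$. We sum over $s$ and apply Lemma 2.4(i) with $r=0$. ∎

The converse relies on a hierarchical instance, in which customers of higher value are exposed to more cheap contracts. Let $\kappa=\sup_z z\psi(z)$, which is finite by (1).

**Proposition 5.2 (Hierarchical instances).** *Suppose that $h$ is not sparse, and let $A,B,B'>0$. Let $N_1<\dots<N_K$ be multiples of $K$, each dividing the next. Let $p_1\ge1$, $p_{k+1}\ge2p_k$ and $Z_k=Bp_k$. For $0\le\xi\le N_k$, define*
$$g_k(\xi)=\min\{1,\varphi(\xi/N_k)/Z_k\},\qquad\Gamma_k(\xi)=\int_0^\xi g_k .$$
*Assume that*

*(a) $N_k\psi(4p_k)\ge A$ for all $k$;*

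*(b) $\Gamma_{k+1}(\xi)\ge\Gamma_k(\xi)-(1+\xi)/K$ for $k<K$ and $0\le\xi\le N_k$;*

*(c) $\sum_k(N_k/p_k)\,z\,\psi(\max\{z,Z_k\})\le B'$ for all $z\ge0$.*

*Then*
$$\Lambda_h(N_K)\ge\frac{K}{2K/A+4\kappa+7B+B'} .$$

*Proof.* See Appendix A. ∎

**Theorem 5.3 (Dichotomy).** *The following are equivalent: $h$ is sparse; $\Lambda_h<\infty$; $\sup_W\Lambda_h(W)<\infty$.*

*Proof.* By Proposition 5.1, it remains to show that $\Lambda_h(W)$ is unbounded when $\psi>0$ everywhere. Fix an integer $A$, and let $K=A^2$ and $B=4$.

Call $Z$ a *record* if $z\psi(z)\le Z\psi(Z)$ for all $z\ge Z$. By (1), there are arbitrarily large records. To each large record $Z$, associate an integer $N$ of the form $K2^i$ with $A\le N\psi(Z)\le2A$. Let $g_Z(\xi)=\min\{1,\varphi(\xi/N)/Z\}$, extended by $0$ for $\xi>N$.

These functions are nonincreasing, with values in $[0,1]$. By Helly's selection theorem, they converge pointwise to some $g$ along a sequence of records tending to infinity. Let $\Gamma_Z$ and $\Gamma$ be the primitives vanishing at $0$. We claim that, far enough in the sequence,
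$$\Gamma_Z(\xi)\le\Gamma(\xi)+\frac{1+\xi}{2K}\qquad\text{for all }\xi\ge0.\tag{5}$$
Indeed, choose $\xi_1$ with $g(\xi_1)<\inf g+\frac1{2K}$. Eventually, $g_Z\le g+\frac1{2K}$ on $[\xi_1,\infty)$ by monotonicity, and $\int_0^{\xi_1}|g_Z-g|\le\frac1{2K}$ by dominated convergence.

We now pick $Z_1,\dots,Z_K$ in the sequence, all satisfying (5), with $Z_1\ge4$ and $p_k=Z_k/4$. Each $Z_{k+1}$ is taken so large that $Z_{k+1}\ge2Z_k$, $N_{k+1}>N_k$, and
$$\Gamma_{k+1}\ge\Gamma-\frac1{2K}\ \text{ on }[0,N_k],\qquad\frac{N_k}{p_k}Z_{k+1}\psi(Z_{k+1})\le\frac1K .$$
Then (a) and (b) hold.

In (c), a term with $z\le Z_k$ is at most $8Az/Z_k$, and these terms sum to at most $16A$. By the record property, the last term with $Z_k<z$ is at most $8A$, and each earlier term is at most $1/K$. So (c) holds with $B'=24A+1$, and
$$\Lambda_h(N_K)\ge\frac{A^2}{26A+4\kappa+29}\ \xrightarrow[A\to\infty]{}\ \infty .\qquad∎$$

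When $\psi$ has a power tail, the same instances give the exact order of growth.

**Theorem 5.4 (Tsallis regularizers).** *Let $h(y)=(y^\alpha-y)/(\alpha-1)$ with $0<\alpha<1$. Then, as $W\to\infty$,*
$$\Lambda_h(W)=\Theta\big((\ln W)^{1/(2-\alpha)}\big),$$
*with constants depending only on $\alpha$.*

*Proof.* See Appendix B. ∎

## 6 Conclusion

We measured the profit that a retailer can lose when customers are imperfectly rational and prices are reoptimized. In the quadratic model the loss is at most one half, and an affine correction of the deterministic tariff achieves this bound. Among separable regularizers, a constant guarantee exists exactly in the sparse case. The property that produces the price complex of Jacquet et al. (2021) therefore also protects the profit, and it separates their model from the logit one.

Our tariffs require a common and known $\beta$. We leave open the best guarantee when $\beta$ is unknown or varies across segments, and the exact value of $\Lambda_h$ for other sparse regularizers.

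## A Proof of Proposition 5.2

Let $n=N_K/K$. Contracts and segments are indexed by $(k,j)\in[K]\times[n]$. Cut $[n]$ into consecutive intervals $J$ of length $N_k/K$, and call the sets $[K]\times J$ the *blocks of level $k$*. Such a block contains $N_k$ contracts, and any two blocks are disjoint or nested.

Segment $(k,j)$ has unnormalized weight $1/(np_k)$. It considers only the level-$k$ block $T(k,j)$ containing $(k,j)$. Its net value is $p_k$ for its *own* contract $(k,j)$, and $0$ for the rest of the block. The prices $x_{kj}=p_k$ give $v(\infty)\ge K$.

Fix any prices $x\ge0$, and let $\mu_{kj}\ge0$ be the multiplier of segment $(k,j)$. The proposition follows from the next two lemmas.

**Lemma A.1.** *The profit made on own contracts is at most $2K/A+4\kappa$.*

*Proof.* Call $(k,j)$ *served* if $\mu_{kj}+x_{kj}<2p_k$. An unserved segment picks its own contract with probability $\psi(\mu_{kj}+x_{kj}-p_k)\le\psi(x_{kj}/2)$, so it pays at most $2\kappa$ for it on average. The total weight is at most $2$, so these segments contribute at most $4\kappa$.

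A served segment contributes at most $2/n$, and it remains to count them. Let $(k,j)$ be served. Every served pair $(i,j')\in T(k,j)$ with $i\le k$ has price below $2p_k$. By (a), segment $(k,j)$ picks that contract with probability at least $\psi(4p_k)\ge A/N_k$. So $T(k,j)$ contains at most $|T(k,j)|/A$ such pairs.

Consider the maximal sets among the blocks $T(k,j)$ of served segments. They are disjoint, and each served pair $(i,j')$ lies in one of them, of level at least $i$. Hence at most $Kn/A$ pairs are served. ∎

**Lemma A.2.** *The profit made on the other contracts is at most $7B+B'$.*

*Proof.* For a block $T$ of level $k$, consider the concave program
$$U(T)=\max\Big\{\frac1{N_k}\sum_{w\in T}\Big(\Gamma_k(\xi_w)-\frac{x_w\xi_w}{Z_k}\Big)\ :\ \xi\ge0,\ \sum_{w\in T}\xi_w\le N_k\Big\}.$$
Fix a maximizer $\xi$, and set $Q(T)=\sum_{w\in T}x_w\xi_w/(N_kZ_k)$. Both $U(T)$ and $Q(T)$ are nonnegative, and $U(T)+Q(T)\le1$ because $g_k\le1$. Let $\bar U_k$ and $\bar Q_k$ be their averages over the blocks of level $k$.

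*Comparison with the true response.* The KKT conditions provide $\nu\ge0$ such that $Z_kg_k(\xi_w)\le x_w+\nu$, with equality if $\xi_w>0$. Moreover, $\sum_w\xi_w=N_k$ if $\nu>0$.

Take a level-$k$ segment with block $T$, multiplier $\mu$ and response $y$. We claim that $\nu\le\mu$. Otherwise, $\sum_w\xi_w=N_k$, and every $w$ with $\xi_w>0$ satisfies
$$\xi_w/N_k\le\psi(x_w+\nu)<\psi(x_w+\mu)\le y_w .$$
Summing over these $w$ gives $1<1$, a contradiction.

Now let $w\in T$ be different from the own contract, so that $y_w=\psi(x_w+\mu)\le\psi(x_w+\nu)$. If $x_w+\nu<Z_k$, then $g_k(\xi_w)<1$. In that case $\varphi(\xi_w/N_k)\le x_w+\nu$, and so $y_w\le\xi_w/N_k$. Otherwise, $y_w\le\psi(\max\{x_w,Z_k\})$. The segment therefore pays at most
$$Z_kQ(T)+\sum_{w\in T}x_w\psi(\max\{x_w,Z_k\})$$
for these contracts. Summing over segments with their weights and using (c), the profit is at most $B\sum_k\bar Q_k+B'$.

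*Telescoping.* Let $T'$ be a block of level $k+1$. The maximizers of its level-$k$ sub-blocks together form a feasible point for $U(T')$. Evaluate the objective at this point, and use (b) and $Z_{k+1}\ge2Z_k$. After averaging over $T'$, we get
$$\bar U_{k+1}\ \ge\ \bar U_k+\tfrac12\bar Q_k-\tfrac2K .$$
Hence $\sum_{k<K}\bar Q_k\le6$, and we conclude with $\bar Q_K\le1$. ∎

## B Proof of Theorem 5.4

Let $\gamma=1/(1-\alpha)>1$, so that $\gamma/(\gamma+1)=1/(2-\alpha)$. A positive factor in $h$ can be absorbed in $\beta$. We may thus take $\beta=1$ and $h(y)=(y-y^\alpha)/\alpha$, for which
$$\varphi(y)=y^{-1/\gamma}-1,\qquad\psi(z)=(1+z)^{-\gamma},\qquad D\le W/\alpha .$$
In both parts of the proof, $K$ is an integer and $A=K^{\gamma/(\gamma+1)}$, so that $K/A=A^{1/\gamma}$.

### B.1 Lower bound

We apply Proposition 5.2 with
$$N_k=K\lceil2^\gamma\rceil^{k+2},\qquad Z_k=N_k^{1/\gamma},\qquad B=5A^{1/\gamma}.$$
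Then $p_k=(N_k/A)^{1/\gamma}/5\ge1$ and $p_{k+1}\ge2p_k$.

Condition (a) holds because $\psi(4p_k)\ge(5p_k)^{-\gamma}=A/N_k$. Condition (b) holds because $g_k(\xi)=\min\{1,\xi^{-1/\gamma}-1/Z_k\}$ is nondecreasing in $k$. The $k$-th term of (c) is at most $B\min\{z/Z_k,(Z_k/z)^{\gamma-1}\}$, so two geometric series give $B'=O(B)$.

We obtain $\Lambda_h(N_K)=\Omega(K/A^{1/\gamma})=\Omega(A)$. Since $\ln N_K=\Theta(K)$ and $\Lambda_h(W)$ is nondecreasing, the lower bound follows.

### B.2 Upper bound

Fix $p\ge0$. By Lemma 2.4, the segments with $P_s\le6$ or $P_s\ge4D$ contribute $O(v(1))$ to $\sum_s\rho_sP_s$. The remaining values of $P_s$ are covered by $K=O(\ln W)$ intervals $[q,2q)$, with $K\ge1$.

For a remaining segment, let $u=r_s-p/2$, so that $u_{w^*}\ge P_s/2>3$. Call a contract $w$ *cheap* if $p_w\le P_s/2$. For such a contract, the optimality of $w^*$ gives $\delta_w:=u_{w^*}-u_w\ge P_s/4$. We split the segments according to
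$$a_s=\sum_{w\text{ cheap}}\psi(\delta_w).$$

*Segments with $a_s\le A/4$.* Independently for each contract, post the price $p_w/2$ with probability $1/A$. Otherwise, withdraw the contract by letting its price tend to infinity.

Condition on $w^*$ being offered. Then $\mu\ge u_{w^*}$. The cheap contracts thus receive an expected total probability at most $a_s/A\le1/4$, and $y_0\le\psi(3)\le1/4$. With probability at least $1/2$, the segment therefore pays more than $P_s/4$. Its unconditional expected payment is at least $P_s/(8A)$. These segments contribute at most $8Av(1)$ to $\sum_s\rho_sP_s$.

*Segments with $a_s>A/4$ and $P_s\in[q,2q)$.* Post the uniform price $\tau=A^{1/\gamma}q$. If $\mu\ge1$, then $y_0\le1/2$. If $\mu<1$, we use $r_{sw}\ge-\delta_w$ and $\delta_w\ge q/4$ to obtain, for every cheap contract,
$$y_w\ge(2+\tau+\delta_w)^{-\gamma}\ge\big(5A^{1/\gamma}(1+\delta_w)\big)^{-\gamma}=\frac{\psi(\delta_w)}{5^\gamma A}.$$
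In both cases the segment buys with probability at least $5^{-\gamma}/4$. It then pays at least $A^{1/\gamma}P_s/(8\cdot5^\gamma)$ on average. Summing over the $K$ intervals, these segments contribute at most
$$8\cdot5^\gamma KA^{-1/\gamma}v(1)=8\cdot5^\gamma A\,v(1).$$

Altogether, $v(\infty)=O(A)\,v(1)$ with $A=O\big((\ln W)^{1/(2-\alpha)}\big)$. ∎
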